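# WHICH CLASSES OF BOOLEAN FUNCTIONS GUARANTEE A BASIC THEORY?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory of a partially defined Boolean function is basic if it uses a minimal supporting set of variables. We ask which classes of Boolean functions, closed under renaming of variables, contain a basic theory whenever they contain a theory. Such a class either contains every Boolean function, or consists of functions whose true set or false set, on the essential variables, has bounded Vapnik–Chervonenkis dimension. Conversely, every class of the second kind lies in a proper class with this property. We obtain a similar dichotomy for basic thrifty theories, and show that deciding the existence of a positive, or of a threshold, basic theory is NP-complete.

## 1. Introduction

Someone who explains a table of observations usually has two aims. The explanation should have a form that is plausible for the phenomenon, and it should involve no factor that can be dispensed with. This paper asks when the two aims can always be met together.

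Crama, Hammer and Ibaraki [7] formalized the second aim by the notion of a basic theory. They showed on one table with four rows that a positive, unate or threshold theory may exist although no basic theory has the same property. Call a class of Boolean functions *stable* if this never happens, that is, if every table with a theory in the class has a basic theory in the class. Which classes are stable?

The answer depends on one parameter. Let $\delta(\psi)$ be the largest size of a set of essential variables of $\psi$ whose values, whatever they are, leave the outcome undecided. For classes closed under renaming of variables, we prove the following.

- The functions with $\delta\le k$ form a stable class. Conversely, a stable class that omits even one function of $k$ variables has $\delta\le k$ throughout. This bound is sharp (section 4).
- A unate function guarantees a unate basic theory for all its tables exactly when it is a constant, a conjunction, a disjunction, or a majority of three literals (section 5).
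- A class that guarantees basic thrifty theories either contains all functions, or contains only conjunctions and functions $\ell_1\vee\dots\vee\ell_m\vee h$, where the $\ell_i$ are literals and $h$ has a bounded number of variables (section 6).

The two aims have mostly been studied separately. The existence of extensions in a given class is treated by Boros, Ibaraki and Makino [4], and fitting problems for clones by ten Cate [5]. Small supporting sets are treated by Boros et al. [3]. Closest to our question, after [7], is the work of Bioch and Popova [1]. They adapt the reducts of rough set theory, which are minimal supporting sets, to monotone data by changing the definition of a reduct. We keep the definition and let the class vary, and we know of no earlier classification of this kind. The Vapnik–Chervonenkis (VC) dimension of the true set of a function has been studied for other purposes, for instance by Chang and Fang [6].

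## 2. Alarms and Boolean formalism

A small table shows the difficulty.

EXAMPLE 1

An alarm rings when it is switched on ($y$) and one of three doors is open ($x_1,x_2,x_3$). Eight nights have been recorded.

| $y$ | $x_1$ | $x_2$ | $x_3$ | Alarm |
|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 |
| 1 | 1 | 0 | 0 | 1 |
| 1 | 0 | 1 | 0 | 1 |
| 1 | 0 | 0 | 1 | 1 |
| 1 | 1 | 1 | 1 | 1 |
| 0 | 1 | 1 | 0 | 0 |
| 0 | 1 | 0 | 1 | 0 |
| 0 | 0 | 1 | 1 | 0 |

The first four rows show that no door can be ignored. The switch can be ignored, since the doors already distinguish all the rows. An investigator who discards it must conclude that the alarm rings when an odd number of doors are open. With two doors, this is example 4 of [7].

We write $V(\psi)$ for the set of essential variables of a Boolean function $\psi$, and identify functions that differ only by inessential variables. A *restriction* of $\psi$ is obtained by fixing some variables. A *class* is a set of Boolean functions closed under one-to-one renaming of variables. It is *proper* if it omits some function.

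A *table* is a partially defined Boolean function $(T,F)$, with true points $T$ and false points $F$. Its *theories* are its extensions, and it is a table *of* each of them. A set of variables is *supporting* if it contains $V(\psi)$ for some theory $\psi$. The theory $\psi$ is *basic* if $V(\psi)$ is an inclusion-minimal supporting set.

A *pattern* is a conjunction of literals that covers some point of $T$ and no point of $F$, and from which no literal can be removed without covering a point of $F$. A theory is *thrifty* if it is the disjunction of a minimal family of patterns covering $T$.

Stability asks for *some* basic theory in the class. Asking for all of them would be pointless. If $\psi$ and $g$ are nonconstant functions on disjoint sets of variables, then $g$ is a basic theory of the table of $\psi$ formed by the points where $\psi=g$.

Finally, $X+i$ denotes the point $X$ with coordinate $i$ reversed, and $X+B$ the point with all coordinates in $B$ reversed. The pair $\{X,X+i\}$ is an *$i$-edge*. It is *active* for $\psi$ if $\psi$ takes different values at its ends. Two functions *share* an edge if they agree at both ends and the edge is active for them.

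## 3. Forced theories

We say that $\psi$ *forces* $h$ if $h$ is the only basic theory of some table of $\psi$. In example 1, the function $y(x_1\vee x_2\vee x_3)$ forces $x_1\oplus x_2\oplus x_3$.

LEMMA 1

The function $\psi$ forces $h$ if and only if

(i) every assignment to $V(h)$ extends to a point at which $h=\psi$, and

(ii) for every $i\in V(h)$, the functions $h$ and $\psi$ share an $i$-edge.

*Proof*

Assume (i) and (ii), and take the table of all points at which $h=\psi$. The set $V(h)$ is supporting. By (ii) it lies in every supporting set, and by (i) it carries only one theory.

Conversely, let $h$ be the only basic theory of a table of $\psi$. Then $V(h)$ is the only minimal supporting set. For $i\in V(h)$, the set of all variables other than $i$ is therefore not supporting, so the table contains an active $i$-edge. This gives (ii). If an assignment to $V(h)$ did not occur in the table, changing $h$ there would give a second basic theory. This gives (i). □

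We note three consequences. A function forces all its restrictions. It also forces whatever its restrictions force. And if $\psi$ forces $h\ne\psi$, then $V(h)\subsetneq V(\psi)$.

A stable class must contain every function forced by one of its members. Although a table may have many basic theories, nothing more is required.

THEOREM 1

If $\psi$ is a theory of a table and is not basic, then $\psi$ forces a theory $h$ of the same table with $V(h)\subsetneq V(\psi)$. Consequently, a class is stable if and only if it is closed under forcing.

*Proof*

Project the table onto $V(\psi)$, and work in the cube on these variables. Among the theories $h$ with $V(h)\subsetneq V(\psi)$, choose one for which $A=\{X: h(X)=\psi(X)\}$ is largest. All observed points lie in $A$. Let $y\in V(\psi)\setminus V(h)$.

Every $y$-edge meets $A$, since otherwise we could reverse $h$ at both its ends and enlarge $A$. This proves (i).

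Suppose that (ii) fails for some $i\in V(h)$. Then $A$ contains no $i$-edge active for $\psi$. Hence some function $h'$ independent of $i$ agrees with $\psi$ on $A$, and $h'$ is a theory. Take an edge $\{X,X+i\}$ active for $h$. Replacing $X$ by $X+y$ if necessary, we may assume $X\in A$. Then $X+i\notin A$, and therefore
$$\psi(X+i)=h(X)=\psi(X)=h'(X)=h'(X+i).$$
So $h'$ agrees with $\psi$ on a larger set than $h$ does, a contradiction.

Repeating the step from $\psi$ to $h$ leads to a basic theory, which proves the last assertion. □

In particular, there is a smallest stable class containing any given functions. It is obtained from them by repeated forcing and renaming.

## 4. Inconclusive sets of variables

A set $S\subseteq V(\psi)$ is *inconclusive* if no assignment to $S$ makes $\psi$ constant. In other words, every factor in $S$ matters, but control of these factors alone can neither provoke the effect nor prevent it. Let $\delta(\psi)$ be the largest size of an inconclusive set, with $\delta=0$ for constants. Let $\mathcal D_k$ be the class of functions with $\delta\le k$.

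THEOREM 2

(a) Each $\mathcal D_k$ is a proper stable class.

(b) A stable class containing a function $\psi$ with $\delta(\psi)=d\ge1$ contains all functions of $d-1$ variables.

Hence a stable class that omits some function of $k$ variables is contained in $\mathcal D_k$.

We need a classical fact about essential variables (see Salomaa [8]), whose short proof we include.

LEMMA 2

If $\varphi$ is nonconstant, then some $j\in V(\varphi)$ can be fixed so that the restriction depends on all of $V(\varphi)\setminus\{j\}$.

*Proof*

Fix one variable $j\in V(\varphi)$ so that the restriction $\alpha$ has as many essential variables as possible. Suppose that $i\in V(\varphi)\setminus\{j\}$ is not among them. Both restrictions of $\varphi$ at $i$ have $\alpha$ as a further restriction, so both depend on all of $V(\alpha)$. One of them also depends on $j$, a contradiction. □

*Proof of theorem 2*

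(a) Let $\psi$ force $h$. By (i), every true (false) assignment of $h$ to $V(h)$ extends to a true (false) point of $\psi$. A set inconclusive for $h$ is thus inconclusive for $\psi$, and theorem 1 applies. The parity of $k+2$ variables is not in $\mathcal D_k$.

(b) Let $\mathcal C$ be the class, and let $S$ be inconclusive for $\psi$, with $|S|=d$. A *slice* is a restriction of $\psi$ obtained by fixing all variables outside $S$. Each variable of $S$ is essential in some slice. Since $S$ is inconclusive, condition (i) holds for every function on $S$. Lemma 1 therefore gives the following rule.

(A) A function on $S$ belongs to $\mathcal C$ if, for each $i\in S$, it shares an $i$-edge with some slice.

Suppose that a function $g$ of $d-1$ variables is not in $\mathcal C$.

*Step 1: some slice depends on all of $S$.* By a *parity* we mean the sum modulo 2 of the variables in $S$, or its complement. A parity forces every function on $S\setminus\{j\}$, for any $j\in S$. Indeed, the value of $j$ can be chosen to obtain agreement at any given point, or at both ends of any given active edge. Hence no parity lies in $\mathcal C$.

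If a function depends on $i$ but not on $l$, an active $i$-edge and its translate in direction $l$ carry the same values. Any given parity shares one of these two edges with the function. So if every slice were independent of some variable of $S$, then (A) would put a parity in $\mathcal C$. We may therefore fix a slice $\varphi$ with $V(\varphi)=S$.

Choose $j$ by lemma 2, and let $S'=S\setminus\{j\}$. The two values of $j$ divide the cube on $S$ into two facets. Write $[p,q]$ for the function equal to $p$ on the first facet and to $q$ on the second. We order the facets so that
$$\varphi=[\alpha,\beta],\qquad V(\alpha)=S'.$$
The set $U=\{u:\alpha(u)\ne\beta(u)\}$ is not empty.

Place $g$ on the variables $S'$, in any order. If $g(u)=\beta(u)$ for some $u\in U$, then $[\alpha,g]$ shares with $\varphi$ the $j$-edge at $u$ and all active edges of $\alpha$. It would then lie in $\mathcal C$, and so would its restriction $g$. Hence, for every placement of $g$,
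$$g=\alpha\ \text{ on } U.\tag{1}$$

*Step 2: $|U|\ge2$.* Suppose $U=\{u\}$. If $V(\beta)=S'$, then $[g,\beta]\in\mathcal C$ by (1) and (A), which is impossible. So $\beta$ is independent of some $l\in S'$.

Let $\chi$ be the parity that agrees with $\varphi$ at the point $u$ of the first facet. At this point the $j$-edge is active for $\varphi$. So is the $i$-edge for each $i\in S'\setminus V(\beta)$, because
$$\alpha(u+i)=\beta(u+i)=\beta(u)\ne\alpha(u).$$
All these edges are shared with $\chi$. For $i\in V(\beta)$, translation in direction $l$ gives a shared $i$-edge in the second facet. Thus $\chi\in\mathcal C$, a contradiction.

*Step 3: the active edges of $g$ are exactly the edges at one vertex.* Call an edge *lonely* if it is the only active edge of $g$ in its direction. For $u\in U$, let $g_u$ be $g$ with its value at $u$ reversed. By (1) we have $g_u(u)=\beta(u)$, so $[\alpha,g_u]\in\mathcal C$ by (A).

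This function agrees with $g$ at $u$ in the first facet, and everywhere except at $u$ in the second. If no lonely edge contained $u$, each essential variable of $g$ would have an active edge avoiding $u$, and $[\alpha,g_u]$ would force $g$. Hence, for every placement of $g$,
$$\text{each point of $U$ lies on a lonely edge.}\tag{2}$$

Any two lonely edges meet. To see this, consider the square spanned by the first edge and the direction of the second. It has an even number of active edges, and exactly one in the first direction, so it contains the second edge. Since the cube has no triangles, all lonely edges have a common vertex $v$.

Suppose that some direction has no lonely edge. Then the corresponding coordinate is constant on the union of the lonely edges. Place $g$ so that this is a coordinate in which two points of $U$ differ. This contradicts (2). So every direction has a lonely edge, which proves the claim. By (2), each point of $U$ is $v$ or a neighbor of $v$.

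*Step 4: conclusion.* By step 2 we can choose $u=v+a\in U$. Let $\alpha'$ be $\alpha$ with its value at $v$ replaced by $g(v)$, and put $h=[\alpha',g_u]$.

The function $h$ forces $g$. Condition (i) holds as in step 3. The edge $\{v,u\}$ is shared in the first facet, and the other edges at $v$ are shared in the second.

It remains to check by (A) that $h\in\mathcal C$. It shares with $\varphi$ the $j$-edge at $u$. For $i\in S'$, it shares an $i$-edge in the first facet, unless $\alpha'\neq\alpha$ and $\{v,v+i\}$ is the only active $i$-edge of $\alpha$. In that case $\alpha(v)\ne g(v)$, so $\alpha(v)=g(u)=\alpha(u)$, and hence $i\ne a$. The edge $\{u,u+i\}$ is then inactive for both $\alpha$ and $g$, and $u+i\notin U$. Therefore
$$\beta(u+i)=\alpha(u+i)=\alpha(u)=g(u)=g_u(u+i),\qquad \beta(u)=g_u(u)\ne g(u).$$
So this edge is shared in the second facet. Thus $h\in\mathcal C$, whence $g\in\mathcal C$, a contradiction. □

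EXAMPLE 2

The number $d-1$ cannot be improved. For $d\ge3$, the function $\psi=y\oplus x_1x_2\cdots x_d$ has $\delta=d$. In the smallest stable class containing $\psi$, every function with $d$ essential variables is, up to renaming, forced by $\psi$ itself.

A conjunction of $d$ complemented variables of $\psi$ is not forced by $\psi$. It contains two literals $\bar x_i,\bar x_l$, and its active $x_i$-edges have $x_l=0$, whereas those of $\psi$ have $x_l=1$.

We now describe the members of $\mathcal D_k$. A set $M\subseteq\{0,1\}^n$ *shatters* a set of coordinates if its projection on them is the whole cube. The VC dimension $\mathrm{VC}(M)$ is the largest size of a shattered set. The Sauer–Shelah lemma [9,10] states that $\mathrm{VC}(M)\le k$ implies $|M|\le\sum_{i\le k}\binom ni$. A set of essential variables is inconclusive exactly when both the true set and the false set shatter it.

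THEOREM 3

Let $\psi$ have $n\ge1$ essential variables, and let $\delta(\psi)=k$. Let $M\subseteq\{0,1\}^n$ be the smaller of its true and false sets. Then
$$k\le \mathrm{VC}(M)\le 2k+1.$$
If $n$ is large enough in terms of $k$, then $\mathrm{VC}(M)=k$, and so $|M|\le\sum_{i\le k}\binom ni$.

*Proof*

The lower bound is clear. Suppose that $M$ shatters a set $R$ of size $2k+2$. The complement of $M$ contains at least half of the cube, so its projection on $R$ has at least $2^{2k+1}>\sum_{i\le k}\binom{2k+2}{i}$ points. It therefore shatters $k+1$ elements of $R$. These form an inconclusive set, a contradiction.

For large $n$ we now have $|M|\le\sum_{i\le 2k+1}\binom ni<2^{n-k-1}$. Then the complement of $M$ shatters every set of size $k+1$, so $M$ shatters none. □

COROLLARY

A class lies in a proper stable class if and only if there is a $k$ such that each member, on its essential variables, has a true set or a false set of VC dimension at most $k$. □

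The members of a proper stable class are thus constant apart from a polynomial number of exceptional points.

## 5. Special theories

### 5.1. UNATE AND THRESHOLD THEORIES

EXAMPLE 1 (continued)

With $n$ doors, the alarm function $y(x_1\vee\dots\vee x_n)$ has the inconclusive set $\{x_1,\dots,x_{n-1}\}$. These functions are positive, threshold and quadratic. By theorem 2, none of those three classes can be made stable by any enlargement short of admitting all functions.

One can instead make the class smaller. For unate functions, we determine exactly what survives.

THEOREM 4

Let $\mathcal U$ consist of the constants, the conjunctions of literals, the disjunctions of literals, and the majorities of three literals. The class $\mathcal U$ is stable. Every unate function outside $\mathcal U$ forces the sum modulo 2 of two of its variables, or the complement of that sum.

*Proof*

Forcing is preserved by complementation of variables and by duality, so it suffices to treat positive functions.

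By (i), a function forced by $x_1\cdots x_n$ has no true point other than $(1,\dots,1)$, so it is a conjunction or a constant. Disjunctions are dual. A function of two variables forced by the majority has $h(0,0)=0$ and $h(1,1)=1$, so it lies in $\mathcal U$. Hence $\mathcal U$ is stable by theorem 1.

Now let $\psi$ be positive, and suppose that it forces no parity of two variables. Its restrictions have the same properties. We show that $\psi\in\mathcal U$ by induction on $n=|V(\psi)|$.

For $n\le3$, the only positive functions outside $\mathcal U$ are, up to renaming, $y(x_1\vee x_2)$ and its dual. The first forces $x_1\oplus x_2$, and the second forces the complement.

Let $n\ge4$. By lemma 2 and duality, we may assume that $\alpha=\psi|_{x_n=0}$ depends on $x_1,\dots,x_{n-1}$. By induction $\alpha\in\mathcal U$. The function $\beta=\psi|_{x_n=1}$ satisfies $\beta\ge\alpha$ and $\beta\ne\alpha$.

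If $\alpha$ is a disjunction, then $\beta=1$ and $\psi$ is a disjunction.

If $\alpha$ is a majority, then $\beta$ is true at a unit vector, say $\psi(0,0,1,1)=1$. Since $\psi(x_1,x_2,0,0)=x_1x_2$, the complement of $x_1\oplus x_2$ is forced, a contradiction.

If $\alpha$ is a conjunction, we may assume $\psi(0,1,\dots,1)=1$. Setting $x_3=\dots=x_{n-1}=1$ leaves a function that depends on $x_1,x_2,x_n$ and is neither a conjunction nor a disjunction. It must be the majority, so $\psi(x_1,x_2,1,\dots,1)=x_1\vee x_2$. Since $\psi(1,1,0,\dots,0)=0$, the function $x_1\oplus x_2$ is forced, again a contradiction. □

The members of $\mathcal U$ are threshold, and a parity of two variables is not unate. So $\mathcal U$ is the largest stable class of unate functions, and also the largest stable class of threshold functions.

### 5.2. RECOGNITION

When a class is not stable, one would like to recognize the tables that do have a basic theory in it. For positive, threshold and fixed-order functions, the existence of a theory can be decided in polynomial time [7]. Requiring a basic one makes the problem hard.

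THEOREM 5

Let $\mathcal C$ be a proper class, closed under restrictions, that contains all functions
$$y(x_1\vee\dots\vee x_p)\vee z_1\vee\dots\vee z_q.\tag{3}$$
It is NP-hard to decide whether a table has a basic theory in $\mathcal C$, even when a theory of the form (3) is supplied. The same holds for basic thrifty theories.

The reduction is in the appendix. The theorem applies to positive, unate and threshold functions, and to functions with a disjunctive form of order at most $k$, for fixed $k\ge2$. For these classes the problem of finding whether a basic theory exists is NP-complete, since one can guess the minimal supporting set (and the signs of the variables, in the unate case) and apply the tests of [7].

## 6. Basic thrifty theories

The theories singled out in [7] are both basic and thrifty. Very few classes guarantee them. Let $\mathcal K_k$ consist of all conjunctions of literals and all functions
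$$\ell_1\vee\dots\vee\ell_m\vee h,$$
where $m\ge0$, the $\ell_i$ are literals, and $|V(h)|\le k$. This class omits the parity of $k+2$ variables.

THEOREM 6

(a) Every table with a theory in $\mathcal K_k$ has a basic thrifty theory in $\mathcal K_k$.

(b) Let $\mathcal C$ omit some function of $d$ variables. Suppose that every table with a theory in $\mathcal C$ has a basic theory in $\mathcal C$ and a thrifty theory in $\mathcal C$, not necessarily the same one. Then $\mathcal C\subseteq\mathcal K_k$ with $k=7(3d+11)^4$.

*Proof of (a)*

If $T$ or $F$ is empty, a constant will do. Assume that neither is.

If the given theory is a conjunction, remove literals until a pattern $P$ remains. For each literal of $P$, some point of $F$ violates that literal and no other. Hence $V(P)$ is a minimal supporting set.

Otherwise the theory is $\psi=\ell_1\vee\dots\vee\ell_m\vee h$, and we may assume that the variables of the $\ell_i$ lie outside $V(h)$. Choose a minimal supporting set $S\subseteq V(\psi)$, and let $X\in T$. If some $\ell_i$ with its variable in $S$ is true at $X$, then $\ell_i$ is a pattern covering $X$. If not, $X$ agrees with all of $F$ on $S\setminus V(h)$, so some pattern on $S\cap V(h)$ covers $X$. A minimal cover chosen from these patterns gives the required theory. □

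For the rest of this section, $\mathcal C$ is as in (b). It is closed under restrictions, and $\delta\le d$ on $\mathcal C$ by theorem 2. Put
$$c=3d+8,\qquad b=(c+3)^2.$$

Let $\varphi\in\mathcal C$, and let $T'$ be a set of true points of $\varphi$. The table formed by $T'$ and all false points of $\varphi$ has a thrifty theory $\varphi'\in\mathcal C$, which we call a *reduction of $\varphi$ to $T'$*. Its terms are prime implicants of $\varphi$, hence of $\varphi'$, so all their variables lie in $V(\varphi')$. Each term covers a point of $T'$ that no other term covers.

Two true points are *separated* if no implicant covers both. Every function other than $0$ and the conjunctions has two separated points. Indeed, take a prime implicant $P$, a true point $Y$ outside $P$, and the point $X$ of $P$ farthest from $Y$. The subcube spanned by $X$ and $Y$ strictly contains $P$, so it is not an implicant.

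LEMMA 3

If $\varphi\in\mathcal C$ has two separated points, then every implicant of $\bar\varphi$ has at least $|V(\varphi)|-c$ literals.

*Proof*

Let $X,Y$ be separated. A reduction to $\{X,Y\}$ has the form $P\vee Q$, where $P$ covers $X$ but not $Y$, and $Q$ covers $Y$ but not $X$. We claim that one of $P,Q$ has at most $2d+8$ literals.

Suppose not. The point $X+i$ is false for $P\vee Q$ for all but at most one $i\in V(P)$, and similarly for $Y$ and $Q$. So there are disjoint sets $A,B$ of size $d+4$ such that the points $X+i$ $(i\in A)$ and $Y+i$ $(i\in B)$ are false. Take these points, together with a false point $Z$ in the subcube spanned by $X$ and $Y$, as the false points of a table with $T=\{X,Y\}$.

This table has a thrifty theory in $\mathcal C$. No pattern covers both $X$ and $Y$, so the theory is $P'\vee Q'$, with $P'$ covering $X$ and $Q'$ covering $Y$.

The pattern $P'$ contains every variable of $A$. To exclude $Z$, it contains a variable $t$ in which $Z$, and hence $Y$, differs from $X$. These literals already exclude all false points of the table except possibly $Y+t$. So $P'$ has at most two variables outside $A$. Likewise $Q'$ contains $B$ and has at most two other variables.

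Thus $A'=A\setminus V(Q')$ has at least $d+2$ elements, all essential for $P'\vee Q'$. Remove one element $a$. Whatever values the remaining ones take, we can make $Q'$ true. We can also make $Q'$ false, and make $P'$ false by means of $a$. So $\delta(P'\vee Q')\ge d+1$, and this contradiction proves the claim.

Hence $\varphi$ has an implicant with at most $2d+8$ literals. Given an implicant of $\bar\varphi$, the essential variables that occur in neither of the two form an inconclusive set. There are at most $d$ of them. □

LEMMA 4

Let $\varphi\in\mathcal C$ have two separated points and no implicant consisting of one literal. Suppose that for each $i\in V(\varphi)$ there are a true point $X_i$ and a set $B_i\subseteq V(\varphi)\setminus\{i\}$, of size at most $L$, such that $X_i+i$ and $X_i+B_i$ are false. Then $|V(\varphi)|\le(2L+1)b$.

*Proof*

Join each $i$ to the elements of $B_i$. This graph has average degree at most $2L$. By Turán's theorem it has an independent set $I$ with $|I|\ge|V(\varphi)|/(2L+1)$.

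Let $\varphi'$ be a reduction of $\varphi$ to the points $X_i$ $(i\in I)$ together with two separated points. These two remain separated for $\varphi'$, and $I\subseteq V(\varphi')$. Put $O=V(\varphi')\setminus I$, and let $N\le|I|+2$ be the number of terms. A term covering $X_i$ contains a variable of $B_i$, which lies in $O$. So at least one term, and all but at most two, contain a literal on $O$.

Let such a literal $\ell$ occur in $r\ge1$ terms. Since $\bar\ell$ is not an implicant of $\varphi$, some false point of $\varphi$, and hence of $\varphi'$, has $\ell=0$. From this point keep the value of $\ell$, and one value falsifying each of the other $N-r$ terms. This gives an implicant of the complement of $\varphi'$. By lemma 3,
$$|I|+|O|-c\le N-r+1\le|I|+3-r.$$
It follows that $r\le c+3-|O|$ and $|I|\le N+c-1$. There are $2|O|$ literals on $O$, so
$$N-2\le2|O|\,(c+3-|O|)\le b/2.$$
Hence $|I|\le b/2+c+1\le b$. □

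LEMMA 5

If $\mathcal C$ contains a function on $\{0,1\}^m$ whose false points are exactly two opposite vertices, then $m\le3b$.

*Proof*

Assume $m\ge3$. Let $x_1,\dots,x_m$ stand for the literals that are true at one of the two vertices, and identify a point with the set of indices $i$ having $x_i=1$. For a loopless digraph $D$ on $\{1,\dots,m\}$, put
$$\varphi_D=\bigvee_{(i,j)\in D}x_i\bar x_j.$$
Its false points are the *closed* sets, those with no outgoing arc. Its prime implicants are the terms $x_i\bar x_j$ with $j\ne i$ reachable from $i$.

The given function is $\varphi_D$ for the complete digraph. Among all $D$ for which $\varphi_D$ lies in $\mathcal C$ and depends on all $m$ variables, choose one with the fewest true points.

We claim that $D$ is acyclic. Otherwise, let $K$ be a strong component with $|K|\ge2$, let $a\in K$, and let $R\supseteq K$ be the set reachable from $K$. Both $R$ and $R\setminus K$ are closed. Select the following true points:

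- $R\setminus\{i\}$, for each $i\in K\setminus\{a\}$;
- $(R\setminus K)\cup\{a\}$;
- the true end of an active $i$-edge, for each $i\notin K$.

A reduction to these points has the form $\varphi_{D'}\le\varphi_D$, and it depends on all $m$ variables. Points of the first two kinds contain $a$, and those of the third kind contain all or none of $K$. So $D'$ has no arc from $K\setminus\{a\}$ to $a$.

Each arc of $D'$ corresponds to a path of $D$, so a path of $D'$ between vertices of $K$ stays in $K$. The set reachable in $D'$ from $K\setminus\{a\}$ therefore omits $a$. It is closed in $D'$ but not in $D$, contrary to the choice of $D$. This proves the claim.

Reachability in $D$ is thus a partial order with no isolated element. Each $i$ belongs to a pair $p,q$ such that $q$ is reachable from $p$, but through no third vertex. Let $R$ be the set reachable from $p$, including $p$. Then $R\setminus\{q\}$ is true, while its neighbors $R$ and $R\setminus\{p,q\}$ are false.

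All prime implicants of $\varphi_D$ have two literals and $m\ge3$, so $\varphi_D$ is not a conjunction. Lemma 4 now applies with $L=1$. □

*Proof of theorem 6(b)*

Let $\psi\in\mathcal C$ be neither a constant nor a conjunction. Let $\ell_1,\dots,\ell_m$ be its implicants consisting of one literal, and let $h\in\mathcal C$ be the restriction obtained by setting them to $0$. Then $\psi=\ell_1\vee\dots\vee\ell_m\vee h$, and $h$ has no implicant consisting of one literal.

If $h=0$, we are done. If $h$ is a conjunction, then $m\ge1$, and $V(h)$ with one variable removed is inconclusive for $\psi$. So $|V(h)|\le d+1$.

Otherwise $h$ has two separated points. Work in the cube on $V(h)$, and let $i\in V(h)$. There is a true point $X$ with $X+i$ false. Since no literal is an implicant, there is a set $B\not\ni i$ with $X+B$ false. Choose $X$ and $B$ with $|B|$ minimum.

For $\emptyset\ne B'\subsetneq B$, the point $X+B'$ is true by minimality. So is $X+B'+i$, since otherwise $X+B'$ and $B\setminus B'$ would be a better choice. In the subcube through $X$ with free coordinates $B\cup\{i\}$, the false points are therefore $X+i$, $X+B$, and possibly $X+B+i$.

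Either this subcube, or its facet through $X+i$ with free coordinates $B$, has exactly two false points, and they are opposite. Lemma 5 gives $|B|\le3b$. By lemma 4,
$$|V(h)|\le(6b+1)b\le7b^2=7(3d+11)^4.\qquad\square$$

## 7. Conclusions

The four-row example of [7] is an instance of a general rule. Passing to a minimal supporting set can destroy membership in any proper class on which $\delta$ is unbounded. The tables responsible can be chosen with only one minimal supporting set, so no better rule for choosing among such sets avoids the problem. To keep a structural hypothesis of this kind, one must build it into the selection of variables, as is done for positive theories in [7] and [1].

Two questions remain open. We have not classified the classes that guarantee a thrifty theory but not a basic one, which include the positive functions and the functions of any fixed order at least two. We also do not know whether the bound of order $d^4$ in theorem 6 can be made linear.

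## Appendix

PROOF OF THEOREM 5

The reduction passes through the problem of extending a set to a minimal transversal of a hypergraph, which Boros, Gurvich and Hammer [2] showed to be NP-complete. We give that step as well.

Take a conjunctive normal form with nonempty clauses in $n\ge1$ variables. Introduce vertices $u_i,u_i'$ for the two literals of variable $i$, and a further vertex $z_i$. The hyperedges are the clauses and the pairs $\{z_i,u_i\}$ and $\{z_i,u_i'\}$.

The formula is satisfiable if and only if some minimal transversal contains every $z_i$. Such a transversal meets every clause, and by minimality it cannot contain both $u_i$ and $u_i'$. Conversely, given a satisfying assignment, take all the $z_i$ and a minimal set of true literals meeting every clause.

Fix $g_0\notin\mathcal C$, and put $g=s\bar t\,g_0$, where $s,t$ are new variables. Then $g\notin\mathcal C$, and $g$ vanishes at the all-zero and all-one points. The variables of our table are the vertices of the hypergraph, a variable $y$, and disjoint blocks $G_1,\dots,G_n$, each a copy of the variables of $g$. We describe a point by its set of variables equal to $1$.

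The true points are:

- $\{y\}\cup\xi$, for each nonempty subset $\xi$ of a block;
- $\{z_i\}\cup\xi$, for each $\xi\subseteq G_i$ with $g(\xi)=1$;
- the hyperedges.

The false points are $\{y\}$ and the subsets $\xi$ of a block with $g(\xi)=0$. These include $\emptyset$ and each $G_i$. Since $g$ is fixed, the table has polynomial size.

Let $G=G_1\cup\dots\cup G_n$. For a set $H$ of vertices, put
$$\psi_H=\bigvee_{x\in G}yx\ \vee\ \bigvee_{w\in H}w.$$
This function has the form (3). It is a theory whenever $H$ is a transversal containing every $z_i$, and in particular when $H$ is the set of all vertices.

The points $\{y\}$ and $\{y,x\}$ show that every supporting set contains each $x\in G$. The points $G_1$ and $G_1\cup\{y\}$ show that it contains $y$. A true point and a false point agree on $G\cup\{y\}$ exactly when they are a hyperedge and $\emptyset$. Hence the minimal supporting sets are the sets $G\cup\{y\}\cup H$ with $H$ a minimal transversal.

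If such an $H$ contains every $z_i$, then $\psi_H$ is a basic theory in $\mathcal C$. It is also thrifty. Its terms are patterns, because $\emptyset$, $\{y\}$ and the blocks are false. The term $yx$ is the only one covering $\{y,x\}$, and each $w\in H$ is the only term covering some hyperedge.

If $H$ omits some $z_i$, take any theory on $G\cup\{y\}\cup H$ and set all variables outside $G_i$ to $0$. The table shows that the resulting restriction is $g$. So this theory is not in $\mathcal C$.

Thus a satisfiable formula gives a table with a basic thrifty theory in $\mathcal C$, and an unsatisfiable one gives a table with no basic theory in $\mathcal C$. □
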